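# Distributionally Robust Optimization with Higher-Order Moment Bounds and Local Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) under a covariance bound is conservative when the data have light tails. One remedy is to bound, in every direction, either the moment generating function by a Gaussian one or a fixed even moment of order $p\ge4$ by a power of a quadratic form. Checking these infinitely many constraints is a nonconvex problem. We study the resulting models with polyhedral decision sets and supports and with a cost that is a maximum of $K$ affine functions. Near a most violated constraint, a reweighted distribution has only $O(\log K)$, respectively $O(K^{2/p})$, significant principal components. In the sub-Gaussian case this yields a randomized algorithm that is polynomial for each fixed accuracy. At accuracy $1/K$ it takes time $K^{O(\log\log K)}$ times a polynomial in the input size. Under the randomized exponential time hypothesis, the order of this exponent is optimal. For $p$th moments and sufficiently small inverse-polynomial accuracy, we obtain the upper bound $2^{O(K^{2/p}\log K)}$ and, under the same hypothesis, rule out $2^{o(K^{2/p})}$.

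**Key words.** distributionally robust optimization, principal component analysis, entropic dominance, higher-order moments, computational complexity

**AMS subject classifications.** 90C15, 90C34, 90C60

## 1. Introduction

Stochastic programming requires a probability distribution, whereas robust optimization uses only a support. Distributionally robust optimization (DRO) lies between them and hedges against every distribution in an ambiguity set. Suppose that this set prescribes a polyhedral support, a mean, and a covariance bound, and that the cost is a maximum of $K$ affine functions. The problem is then a semidefinite program [8]. Cheng et al. [6] reduced its size by principal component analysis (PCA) and suggested extending the approach to more general ambiguity sets. Later reductions split the random vector [7], optimize the retained subspace [13], or exploit matrix structure [23].

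A covariance bound says little about tails. For the maximum of $K$ standardized uncorrelated variables, it allows an expectation of order $\sqrt K$, while Gaussian variables give order $\sqrt{\log K}$. A bound on fourth moments in every direction removes part of this conservativeness. A sub-Gaussian bound on the moment generating function removes more. The latter holds for independent bounded variables and underlies Bernstein approximations of chance constraints [18].

Chen, Sim, and Xu [5] studied such infinitely constrained ambiguity sets and named the second condition *entropic dominance*. Their method adds violated constraints one at a time, and finding such a constraint is a nonconvex problem. To our knowledge, no polynomial-time approximation scheme or tight complexity bound was known for entropic dominance. For $m$ random variables, exhaustive search over directions takes time exponential in $\min\{m,K\}$. General moment problems of order four are NP-hard [3].

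The closest quantitative results come from other fields. Talagrand's comparison theorem [21] determines worst-case sub-Gaussian suprema up to a constant factor, and sum-of-squares methods certify sub-Gaussian moments up to constants [9]. Meka [17] gave a deterministic approximation scheme for the supremum of a given Gaussian process. Testing a directional $p$th moment bound amounts to computing a $2\to p$ operator norm. Barak et al. [2] gave a subexponential algorithm for a gap version of that problem and proved NP-hardness at inverse-polynomial accuracy for $p=4$. Covering arguments [4] give exponents polynomial in $1/\varepsilon$.

Testing a sub-Gaussian bound amounts to finding the mode of a Gaussian mixture. Random projections solve this in quasi-polynomial time for fixed accuracy [15, 16]. Hardness for the Gaussian kernel was left open in [16].

Our approach applies PCA inside the search for a violated constraint, with a subspace that depends on the region being searched. The contributions are as follows. Throughout, the cost has $K$ affine pieces and the tail bounds are ellipsoidal.

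1. For sub-Gaussian ambiguity sets, we give a randomized algorithm with running time $K^{O(\min\{\log(1/\varepsilon),\,\log\log(K/\varepsilon)\})}$ times a polynomial. The exponent does not depend on the number of random variables.
2. For fixed even $p\ge4$, we give a deterministic algorithm with running time $(K\log(1/\varepsilon))^{O(K^{2/p})}$ times a polynomial. It remains subexponential in $K$ at exponentially small $\varepsilon$.
3. Under the randomized exponential time hypothesis, we prove lower bounds at inverse-polynomial accuracy. They match the first exponent up to a constant and the second up to a factor $\log K$. The sub-Gaussian bounds also apply to mode finding for mixtures of Gaussians with identity covariance.

Section 2 develops the algorithms, section 3 proves the lower bounds, and section 4 concludes.

## 2. Local PCA for DRO problems

We first reduce the DRO problem to a test on distributions with $K$ atoms. We then show how few principal components make this test fast. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

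### 2.1. The problem and the main result

Consider

$$\underset{x\in X}{\text{minimize}}\ \sup_{F\in\mathcal D}\mathbf E_F f(x,\xi),\qquad f(x,\xi)=\max_{1\le k\le K}\ y_k^0(x)+y_k(x)^T\xi. \tag{2.1}$$

*Assumption 1.* The set $X$ is a nonempty polytope, the functions $y_k^0,y_k$ are affine, and $K\ge3$. The support $\mathcal S=\{\xi\in\mathbb R^m:A\xi\le b\}$ has $b>0$, and $\Sigma\succ0$. The set $\mathcal D$ consists of the distributions on $\mathcal S$ with $\mathbf E\xi=0$ and $\mathbf E\xi\xi^T\preceq\Sigma$ that satisfy one specified *tail condition*:

$$\mathbf E e^{u^T\xi}\le e^{|u|^2/2}\quad\forall u\in\mathbb R^m, \tag{2.2}$$

or, for a fixed even $p\ge4$,

$$\mathbf E(u^T\xi)^p\le |u|^p\quad\forall u\in\mathbb R^m. \tag{2.3}$$

All data, including the accuracy $\varepsilon\in(0,1/2]$, are rational with total encoding length $N$.

*Remark 1.* A general mean $\mu$, and $|G^Tu|$ in place of $|u|$ for an invertible rational matrix $G$, are covered by substituting $\xi=\mu+G\xi'$.

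Let $V_t(x)=\sup_{F\in\mathcal D}\mathbf E_Ff(x,t\xi)$ and $Z^*(t)=\min_{x\in X}V_t(x)$. An *$\varepsilon$-solution* is a point $\hat x\in X$ together with a number $\hat Z$ such that

$$Z^*(1)\le V_1(\hat x)\le\hat Z\le Z^*(1+\varepsilon)+\varepsilon. \tag{2.4}$$

Thus $\hat Z$ is a safe bound on the cost of $\hat x$. Apart from the last term, it is no more conservative than stretching the uncertainty by $1+\varepsilon$. That term can be made exponentially small by rescaling the cost. If $|y_k(x)|\le L$ on $X$, then $Z^*(1+\varepsilon)\le Z^*(1)+\varepsilon L\sqrt m$, because both tail conditions imply $\mathbf E\xi\xi^T\preceq I$.

**Theorem 2.1.** *Under Assumption 1, an $\varepsilon$-solution can be computed*

1. *under (2.2), with probability at least $2/3$, in time*
$$K^{O(\min\{\log(1/\varepsilon),\ \log\log(K/\varepsilon)\})}\operatorname{poly}(N);$$
2. *under (2.3), deterministically, in time*
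$$\big(K\log(1/\varepsilon)\big)^{O(K^{2/p})}\operatorname{poly}(N),$$
*where the constants depend on $p$.*

Running times refer to the Turing model. Exponentials, roots, sampling probabilities, and spectral projections are computed to polynomially many bits. An eigenvalue threshold $\tau$ is moved to the widest spectral gap in $[\tau/2,\tau]$. This makes the projection well conditioned and at most doubles our dimension bounds.

*Remark 2.* Restricting $\xi$ to one small subspace, as in [6, 13], cannot give part 1. Take $m=K$, $\mathcal S=\mathbb R^m$, $\Sigma=I$, and $f=\max_k\xi_k$. The Gaussian distribution gives the value $(1-o(1))\sqrt{2\log K}$. In a subspace of dimension $d$, at most $d/\theta^2$ coordinate vectors have projections longer than $\theta$. The restricted value is therefore at most
$$\sqrt{2\log(1+d/\theta^2)}+\theta\sqrt{2\log(1+K)}\qquad\text{for every }\theta>0.$$
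If $d=K^{o(1)}$, the restriction retains a vanishing fraction of the true value.

### 2.2. Reformulation with $K$ atoms

The following reformulation is standard; see, e.g., [14]. Let $\mathcal M$ consist of the vectors $\omega=(\pi,w)$ with
$$\pi_k=\mathbf P(\kappa=k),\qquad w_k=\mathbf E[\xi\,1_{\{\kappa=k\}}],$$
where the distribution of $\xi$ is in $\mathcal D$ and $\kappa\in\{1,\dots,K\}$ is any random index. Mixing distributions shows that $\mathcal M$ is convex. Choosing $\kappa$ to be a maximizing piece gives
$$V_t(x)=\sup_{(\pi,w)\in\mathcal M}\ell(x;\pi,tw),\qquad \ell(x;\pi,w)=\sum_k\pi_ky_k^0(x)+y_k(x)^Tw_k.$$

By conditional Jensen, replacing $\xi$ with $\mathbf E[\xi\mid\kappa]$ preserves all constraints. Hence $\omega\in\mathcal M$ if and only if $w_k=\pi_kz_k$ for some distribution $\sum_k\pi_k\delta_{z_k}\in\mathcal D$. In particular, $\mathcal M$ lies in
$$\Omega=\Big\{(\pi,w):\pi\ge0,\ \sum_k\pi_k=1,\ \sum_kw_k=0,\ \|w\|_\infty\le1\Big\}.$$
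Relative to the affine hull of $\Omega$, it contains a ball $\mathcal B$ of radius $2^{-\operatorname{poly}(N)}$ around $\pi_k=1/K$, $w=0$. Indeed, all centered distributions with sufficiently small support are feasible, by Hoeffding's lemma in the case of (2.2).

Suppose that $\varphi$ is convex and differentiable and that $\mathbf E\varphi(u^T\xi)\le a$ throughout $\mathcal D$. For any numbers $t_k$, the inequality

$$\sum_k\big(\varphi(t_k)-t_k\varphi'(t_k)\big)\pi_k+\varphi'(t_k)\,u^Tw_k\le a \tag{2.5}$$

is valid on $\mathcal M$. At a point with $w_k=\pi_kz_k$, the choice $t_k=u^Tz_k$ makes its left side equal to $\sum_k\pi_k\varphi(u^Tz_k)$.

For a finitely supported $\xi$, write
$$\Psi(u)=\log\mathbf Ee^{u^T\xi}-|u|^2/2.$$
A *tail test* receives a centered rational distribution with $K$ atoms and does one of two things:

- It accepts. This is allowed only if $\xi/(1+\varepsilon)$ satisfies the tail condition.
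- It returns a rational $u$ of polynomial length at which $\xi$ violates the condition. Under (2.2), we require $\Psi(u)\ge c_0\varepsilon^3$ for an absolute constant $c_0>0$.

**Lemma 2.2.** *An $\varepsilon$-solution can be computed with $\operatorname{poly}(N)$ tail tests on inputs of length $\operatorname{poly}(N)$ and polynomial additional time.*

*Proof.* Apply the ellipsoid method [11], in the affine hull of $\Omega$, to maximize the concave function $\psi(\omega)=\min_{x\in X}\ell(x;\omega)$.

If the current point is outside $\Omega$ or has some $\pi_k=0$, cut with an inequality of $\Omega$. Otherwise put $z_k=w_k/\pi_k$. Check $Aw_k\le\pi_kb$, check the covariance bound, and run the tail test. Any failure yields a violated valid inequality, either directly or through (2.5).

For $\varphi=\exp$, divide (2.5) by $\sum_k\pi_ke^{t_k}$, evaluated at the current point. Its coefficients are then at most $2^{\operatorname{poly}(N)}$, and its violation is $1-e^{-\Psi(u)}$. It can thus be rounded to a rational inequality that remains valid and violated.

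If all checks succeed at $\omega_j=(\pi,w)$, then $(\pi,w/(1+\varepsilon))\in\mathcal M$. Hence $\psi(\omega_j)\le Z^*(1+\varepsilon)$. In this case, cut with a supergradient of $\psi$.

Let $\mathcal P\supseteq\mathcal M$ be the intersection of $\Omega$ with all the valid inequalities found, and let $\omega^\circ$ maximize $\psi$ on $\mathcal P$. For a suitable $\theta=2^{-\operatorname{poly}(N)}$, the ball $(1-\theta)\omega^\circ+\theta\mathcal B$ lies in $\mathcal P$, and $\psi\ge\psi(\omega^\circ)-\varepsilon$ on it. After polynomially many steps, the ellipsoid has smaller volume than this ball. Some point of the ball was therefore removed, necessarily by a supergradient cut. So $\psi(\omega_j)\ge\psi(\omega^\circ)-\varepsilon$ for an accepted $\omega_j$. The same holds if the method stops at a zero supergradient.

Finally, solve the linear program $\hat Z=\min_{x\in X}\max_{\omega\in\mathcal P}\ell(x;\omega)$, and let $\hat x$ be a minimizer. By minimax, $\hat Z=\psi(\omega^\circ)$, which proves (2.4). ∎

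### 2.3. Low-rank approximation for nonconcave maximization

Searching over a few nonconcave directions while optimizing over the others is familiar from quadratic programming [22]. We combine this idea with analyticity to obtain a logarithmic dependence on the accuracy.

We use Renegar's theorem [20]: feasibility of $s$ rational polynomial inequalities of degree at most $n\ge2$ in $d$ variables can be decided in time $(sn)^{O(d)}$ times a polynomial in the coefficient length.

**Lemma 2.3.** *Fix $r\in(0,1/4]$. Let $\Phi$ be holomorphic near $\{h\in\mathbb C^m:|h|\le4r\}$ and real at real points. Let $E\subseteq\mathbb R^m$ be a given subspace of dimension at most $d$, where $d\ge1$, and let $P$ be the orthogonal projection onto $E^\perp$. Suppose that, on this ball,*
$$|\Phi|\le3,\qquad |P\nabla\Phi|\le r/4.$$
*Suppose also that $\Phi$ and $\nabla\Phi$ can be evaluated at real points in time polynomial in the number of requested bits. Put $\Theta(h)=\Phi(h)-h^Th/2$. For $\eta\le1/4$, a real point $\hat h$ with*
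$$\Theta(\hat h)\ge\max_{h\in\mathbb R^m,\ |h|\le r}\Theta(h)-\eta$$
*can be found in time $(2d\log(1/\eta))^{O(d)}$ times a polynomial.*

*Proof.* Let $v$ and $w$ range over the complexifications of $E$ and $E^\perp$, with $|v|\le2r$ and $|w|\le r$. The map $w\mapsto P\nabla\Phi(v+w)$ takes values in the ball of radius $r/4$. Since $|v+w|\le3r$, Cauchy's estimate bounds its derivative by $1/4$. Its iterates, started at zero, converge uniformly and geometrically to a fixed point $w(v)$. Thus $w(v)$ is holomorphic, and it is real for real $v$.

Set $g(v)=\Theta(v+w(v))$. Then $g$ is holomorphic, $|g|\le8$, and $g$ can be evaluated in polynomial time. For real $v$, the function $w\mapsto\Theta(v+w)$ is concave on the real ball $|w|\le r$ and stationary at $w(v)$. Consequently, over real points,
$$\max_{|v|\le r}g(v)\ge\max_{|h|\le r}\Theta(h).$$

Cauchy's estimate for $t\mapsto g(tv)$ shows that the Taylor polynomial $g_n$ of degree $n$ satisfies $|g-g_n|\le8\cdot2^{-n}$ on $|v|\le r$. Take $n=O(\log(1/\eta))$ so that this error is at most $\eta/8$.

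The coefficients of $g_n$ can be approximated by divided differences on a grid of at most $(n+1)^d$ points. By Cauchy's estimates, a step of size $2^{-\operatorname{poly}(d,n)}$ and polynomially many bits of $g$ give a further uniform error of at most $\eta/8$.

Now maximize the computed polynomial on $|v|\le r$ by bisection, first on its value and then on each coordinate. Each step applies Renegar's theorem to at most $2d+2$ inequalities. Since $g$ is $O(1/r)$-Lipschitz near this ball, we obtain $\hat v$ with $g(\hat v)\ge\max_{|v|\le r}g-3\eta/4$. Return a close rational approximation of $\hat v+w(\hat v)$. ∎

### 2.4. Local PCA for sub-Gaussian ambiguity sets

Let $\xi$ have atoms $z_k$ and probabilities $\pi_k$. Write $q_u$ for the tilted distribution, whose probabilities are proportional to $\pi_ke^{u^Tz_k}$.

The function $\Psi$ tends to $-\infty$ at infinity, so it has a global maximizer $u^*$. Stationarity says that $q_{u^*}$ has mean $u^*$. A direct calculation then gives the relative entropy

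$$0\le\mathrm{KL}(q_{u^*}\|q_u)=\Psi(u)-\Psi(u^*)+\tfrac12|u-u^*|^2\le\tfrac12|u-u^*|^2. \tag{2.6}$$

The next lemma explains why few principal components suffice.

**Lemma 2.4.** *Suppose that $\Psi(u)\ge\Psi(u^*)-\theta$. Let $\zeta=z-u$, where $z\sim q_u$. Then*
$$\mathbf Ee^{h^T\zeta}\le e^{|h|^2/2+\theta}\quad\forall h\in\mathbb R^m,\qquad \mathbf E|\zeta|^2\le2\log K+2\theta.$$

*Proof.* The first claim follows from

$$\log\mathbf Ee^{h^T\zeta}=\Psi(u+h)-\Psi(u)+|h|^2/2. \tag{2.7}$$

Take $h=z_k-u$ in that claim and retain only the $k$th term of the expectation. This gives $|z_k-u|^2\le2\log(1/q_u(k))+2\theta$. Average over $k$, and use that the entropy of $q_u$ is at most $\log K$. ∎

To approach $u^*$, we use a sampled version of the mean-shift step [10]. Put $R_0=\sqrt{2\log K}$.

**Lemma 2.5.** *Suppose that $|u-u^*|\le R\le R_0$. The average of $t=\lceil16\log K/R^2\rceil$ independent samples from $q_u$ lies within $R/2$ of $u^*$ with probability at least $K^{-20}$.*

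*Proof.* Call this event $\mathcal A$ and its probability $\alpha$. If the samples came from $q_{u^*}$, Lemma 2.4 would bound their average's mean squared distance from $u^*$ by $2\log K/t\le R^2/8$. The event $\mathcal A$ would then have probability at least $1/2$.

The data-processing inequality for the indicator of $\mathcal A$, together with (2.6), gives
$$\tfrac12\log(1/\alpha)-\log2\le t\,\mathrm{KL}(q_{u^*}\|q_u)\le tR^2/2\le9\log K.$$
Hence $\alpha\ge K^{-18}/4\ge K^{-20}$. ∎

**Proposition 2.6.** *For $\eta\le1/4$, a point $\hat u$ with $\Psi(\hat u)\ge\Psi(u^*)-\eta$ can be found, with probability at least $2/3$, in time $K^{O(\log\log(K/\eta))}$ times a polynomial.*

*Proof.* Let $r=1/32$. By Lemma 2.4, some atom lies within $R_0$ of $u^*$. Start at a uniformly chosen atom and apply Lemma 2.5 with $R=R_0,R_0/2,\dots$. After $O(\log\log K)$ steps, the resulting point $u_0$ satisfies $|u_0-u^*|\le r$ with probability $K^{-O(\log\log K)}$.

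Suppose that it does. By (2.6), Lemma 2.4 applies at $u_0$ with $\theta=1/2$. Let $E$ be spanned by the eigenvectors of $\mathbf E\zeta\zeta^T$ whose eigenvalues exceed $\tau=(r/16)^2$. The trace bound gives
$$\dim E\le(2\log K+1)/\tau=O(\log K).$$

Put $M(h)=\mathbf Ee^{h^T\zeta}$. For complex $|h|\le1$, we have $|M(h)|\le M(\operatorname{Re}h)\le e$. Schwarz's lemma gives $|M(h)-1|\le4|h|$. Thus, on $|h|\le4r$, we have $|M-1|\le1/2$, and $\Phi=\log M$ is holomorphic with $|\Phi|\le1$.

For a complex unit vector $w\perp E$, the Cauchy–Schwarz inequality gives
$$|w^T\nabla\Phi(h)|\le2\big(\mathbf E|w^T\zeta|^2\big)^{1/2}M(2\operatorname{Re}h)^{1/2}\le2\sqrt{e\tau}\le r/4.$$
Lemma 2.3 therefore applies. By (2.7), $\Theta(h)=\Psi(u_0+h)-\Psi(u_0)$. We obtain the required point in time $(\log(K/\eta))^{O(\log K)}=K^{O(\log\log(K/\eta))}$ times a polynomial.

Repeat the procedure $K^{O(\log\log K)}$ times, abandoning any run that exceeds this time bound. Return the output with the largest value of $\Psi$. ∎

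An additive bound on $\Psi$ must still be converted into feasibility, including near the origin, where (2.2) is always tight.

**Lemma 2.7.** *There is an absolute constant $c\in(0,1/8]$ with the following property. If $\mathbf E\xi=0$, $0<\delta\le1$, and $\Psi\le c\delta^3$ everywhere, then $\xi/(1+\delta)$ satisfies (2.2).*

*Proof.* Fix a unit vector $u$. Put $Y=u^T\xi$ and $\chi(t)=\log\mathbf Ee^{tY}$. We have $\mathbf Ee^{2|Y|}\le2e^3$ and $\mathbf Ee^{tY}\ge1$. Hence $|\chi'''|\le C$ on $[0,1]$ for an absolute constant $C\ge1$. It follows that
$$\chi(t)/t^2=\int_0^1(1-s)\chi''(st)\,ds$$
is $C$-Lipschitz on $(0,1]$.

Let $t_0=\delta/(2C)$ and $c=1/(8C^2)$. For $t\ge t_0$, the hypothesis gives $\chi(t)/t^2\le1/2+\delta/2$. The Lipschitz bound then gives $\chi(t)/t^2\le1/2+\delta\le(1+\delta)^2/2$ for all $t>0$. ∎

*Proof of Theorem 2.1, part 1.* We give two tail tests, one for each term of the minimum. They can err only by accepting. Repetition makes this probability small enough for Lemma 2.2.

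For the first test, apply Proposition 2.6 with $\eta=c\varepsilon^3/3$. By evaluating $\Psi(\hat u)$, certify either $\Psi(\hat u)\ge\eta$ or $\Psi(\hat u)\le2\eta$. In the former case, return $\hat u$. In the latter case, $\Psi\le c\varepsilon^3$ everywhere, and Lemma 2.7 allows us to accept.

For the second test, let $\lambda=(1+\varepsilon/3)^{-1}$. Let $\Psi_\lambda$ be the function associated with $\lambda\xi$, and let $u^*$ now maximize $\Psi_\lambda$. Suppose that $\xi/(1+\varepsilon)$ violates (2.2). Then so does $\lambda^2\xi$, and Lemma 2.7 gives $\Psi_\lambda(u^*)>\eta':=c(\varepsilon/3)^3$. By (2.6),
$$\Psi(\lambda u)=\Psi_\lambda(u)+\frac{1-\lambda^2}{2}|u|^2\ge\eta'-\frac12|u-u^*|^2+\frac{\varepsilon}{5}|u|^2.$$
The right side is at least $\eta'/2$ whenever

$$|u-u^*|\le\max\{\sqrt{\eta'},\ \varepsilon|u^*|/4\}. \tag{2.8}$$

Consider the starting pairs $(u,R)=(\lambda z_k,R_0)$ and the pairs $(0,2^{-j}R_0)$ with $j\ge0$ and $2^{-j}R_0\ge1$. One of these $O(K)$ pairs satisfies $|u-u^*|\le R\le2\max\{1,|u^*|\}$. From that pair, $O(\log(1/\varepsilon))$ applications of Lemma 2.5 to $\lambda\xi$ reach (2.8) with probability $K^{-O(\log(1/\varepsilon))}$. The sample sizes are polynomial in $\log K$ and $1/\varepsilon$.

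Repeat this $K^{O(\log(1/\varepsilon))}$ times from every pair. Return any $\lambda u$ for which $\Psi(\lambda u)\ge\eta'/4$ is certified, and accept if there is none. ∎

### 2.5. Local PCA for $p$th moment ambiguity sets

*Proof of Theorem 2.1, part 2.* Let $\xi\not\equiv0$ have $K$ atoms. Put
$$\rho(u)=(\mathbf E(u^T\xi)^p)^{1/p},\qquad \sigma=\max_{|u|=1}\rho(u).$$
It suffices to find a rational $\hat u\ne0$ with $\rho(\hat u)/|\hat u|\ge\sigma/(1+\varepsilon)$. The tail test then returns $\hat u$ if $\rho(\hat u)>|\hat u|$ and accepts otherwise.

Testing the direction of each atom gives $\pi_k|z_k|^p\le\sigma^p$. Thus

$$\mathbf E|\xi|^p\le K\sigma^p. \tag{2.9}$$

We first locate a unit maximizer $u^*$ approximately, using Maurey's sampling argument [19] as in [4]. Stationarity gives $\sigma^pu^*=\mathbf E[(\xi^Tu^*)^{p-1}\xi]$. By Hölder's inequality and (2.9), $u^*$ is a combination of the unit vectors $z_k/|z_k|$ whose absolute coefficients sum to some $a\le K^{1/p}$. It is therefore the mean of a random vector with values $\pm az_k/|z_k|$.

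Fix a small constant $r>0$. The variance bound shows that some average of $t=\lceil36K^{2/p}/r^2\rceil$ such values lies within $r/6$ of $u^*$. Its normalization $u_0$ lies within $r/3$ of $u^*$. Enumerate the at most $(2K)^t$ normalized signed sums, and run the following time-limited procedure for each.

Rescale $\xi$ so that $\rho(u_0)=1$. For the good choice of $u_0$, we have $1\le\sigma\le1+r/2$. The function $\rho(u)-|u|^2/2$ attains its maximum $\sigma^2/2$ at $\sigma u^*$, which is within $r$ of $u_0$.

Apply PCA to $C=\mathbf E[(u_0^T\xi)^{p-2}\xi\xi^T]$. Hölder's inequality and (2.9) give $\operatorname{tr}C\le4K^{2/p}$. Let $E$ be spanned by $u_0$ and the eigenvectors of $C$ with eigenvalues above $r^2$. Then $\dim E=O(K^{2/p})$.

Set $M(h)=\mathbf E((u_0+h)^T\xi)^p$ and $\Phi(h)=M(h)^{1/p}-u_0^Th$. For complex $h$, we have $(\mathbf E|h^T\xi|^p)^{1/p}\le3|h|$. On $|h|\le4r$, therefore, $M(h)=1+O_p(r)$. For a complex unit vector $w\perp E$, the binomial theorem and Hölder's inequality give
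$$\tfrac1p\,w^T\nabla M(h)=u_0^TCw+(p-1)h^TCw+O_p(r^2)=O_p(r^2),$$
because $|Cw|\le r^2$.

Choose $r$ small enough in terms of $p$. Lemma 2.3 then applies, with
$$\Theta(h)=\rho(u_0+h)-|u_0+h|^2/2+1/2.$$
Taking $\eta=\varepsilon/4$ yields $\hat u$ with
$$\frac{\rho(\hat u)^2}{2|\hat u|^2}\ge\rho(\hat u)-\frac{|\hat u|^2}{2}\ge\frac{\sigma^2}{2}-\frac\varepsilon4\ge\frac{\sigma^2}{2(1+\varepsilon)^2}.$$
Keep the best ratio over all runs. The total time is $(K\log(1/\varepsilon))^{O(K^{2/p})}$ times a polynomial, and Lemma 2.2 completes the proof. ∎

## 3. Lower bounds for DRO problems

The randomized exponential time hypothesis (ETH) excludes bounded-error algorithms that solve 3-SAT with $n$ variables in time $2^{o(n)}$. By sparsification [12] and the standard linear-size reductions, it also excludes time $2^{o(n)}$ for Max-Cut on $n$ vertices.

**Theorem 3.1.** *Assume the randomized ETH. Even when $X$ is a box, $\mathcal S=\mathbb R^m$, and $\Sigma=I$, no bounded-error algorithm computes*

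1. *a $(1/K)$-solution under (2.2) in time $K^{o(\log\log K)}\operatorname{poly}(N)$;*
2. *a $K^{-c_p}$-solution under (2.3) in time $2^{o(K^{2/p})}\operatorname{poly}(N)$, where $c_p$ is a sufficiently large constant.*

Both reductions use the same DRO instance. Given $\omega\in\mathbb R^{K(m+1)}$, let $x=(a_k^0,a_k)_k$ range over $[-1,1]^{K(m+1)}$, and put
$$f(x,\xi)=\max_k\{a_k^0+a_k^T\xi\}-x^T\omega.$$
The minimax theorem gives

$$Z^*(1)=\sup_{\omega'\in\mathcal M}\min_{x\in X}x^T(\omega'-\omega)=-\operatorname{dist}_1(\omega,\mathcal M). \tag{3.1}$$

An $\varepsilon$-solution determines this $\ell_1$ distance to within $\varepsilon(m+1)$.

### 3.1. Sub-Gaussian ambiguity sets

We encode about $d\log d$ Boolean variables in a distribution on $\mathbb R^d$ that has only $2^{O(d)}$ atoms.

*Proof of Theorem 3.1, part 1.*

*Step 1: a polynomial for the formula.* Given a 3-SAT formula with $n$ variables, choose the least $d$ with $d\lfloor\frac12\log_2d\rfloor\ge n$. Put $s=2^{\lfloor\frac12\log_2d\rfloor}\le\sqrt d$. Then $d=\Theta(n/\log n)$, and we may assume that $d$ is large.

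Divide the variables into $d$ groups of size at most $\log_2s$. Encode the assignment of group $i$ by $t_i\in\{1,\dots,s\}$. By interpolation, the indicator that a given literal is false is a polynomial in one $t_i$, of degree less than $s$ and with coefficients bounded by $s^{O(s)}$. For a clause $j$, let $W_j(t)$ be the product of these three polynomials. Put
$$J(t)=\sum_{i=1}^d\prod_{a=1}^s(t_i-a)^2+\sum_jW_j(t)^2.$$
A satisfying assignment gives a zero of $J$.

If the formula is unsatisfiable, then $J\ge s^{-C_1s}$ on $\mathbb R^d$ for an absolute integer $C_1$. To see this, suppose first that every $t_i$ is within $s^{-Cs}$ of $\{1,\dots,s\}$, where $C$ is a large constant. A clause violated by the nearest assignment then has $W_j(t)\ge1/2$. Otherwise, one of the products in the first sum is at least $(s^{-Cs}2^{-s})^2$.

Define the even polynomial
$$T(u)=|u|^2\big(1-s^{C_1s}J(sd\,u_1^2,\dots,sd\,u_d^2)\big).$$
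Its degree is at most $12s+2$, and its absolute coefficients sum to $2^{O(\sqrt d\log d)}=2^{o(d)}$. If the formula is unsatisfiable, then $T\le0$. If it is satisfiable, then $T(\bar u)\ge1/d$ for some $|\bar u|\le1$.

*Step 2: a perturbed Gaussian.* Let $g$ be standard Gaussian in $\mathbb R^d$. Replace each monomial of $T$ with the corresponding product of monic Hermite polynomials. The resulting even polynomial $H$ satisfies
$$\mathbf EH(u+g)=T(u),\qquad |H(z)|\le2^{o(d)}(1+|z|)^{12s+2}.$$
Let $R=5\sqrt d$, and choose a positive rational $\tau=2^{-o(d)}$ with $\tau|H|\le1$ on $|z|\le2R$. Define
$$\phi(z)=(1+\tau H(z))1_{\{|z|\le R\}}\in[0,2],$$
$$U(u)=\mathbf E\big[\phi(g)e^{u^Tg-|u|^2/2}\big]=\mathbf E\phi(u+g).$$

Gaussian concentration gives $\mathbf P(|g|>4\sqrt d)\le e^{-9d/2}$. By the Cauchy–Schwarz inequality, for $|u|\le R$,
$$\mathbf E\big[|1+\tau H(u+g)|\,1_{\{|g|>4\sqrt d\}}\big]\le2^{o(d)}e^{-9d/4}\le e^{-d}.$$
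It follows that

$$\begin{aligned}|U(u)-1-\tau T(u)|&\le e^{-d}&&\text{if }|u|\le1,\\ U(u)&\le1+\tau T(u)+e^{-d}&&\text{if }|u|\le R,\\ U(u)&\le1&&\text{if }|u|\ge R.\end{aligned} \tag{3.2}$$

The second line uses $\phi\le1+\tau H$ on the ball of radius $2R$. The third uses $\mathbf P(|u+g|\le R)\le1/2$.

*Step 3: sampling the atoms.* Draw independent copies $g_1,\dots,g_B$ of $g$, and put
$$\hat U(u)=\frac1B\sum_j\phi(g_j)\cosh(u^Tg_j)e^{-|u|^2/2}.$$
Since $\phi$ is even, $\mathbf E\hat U=U$. Each summand is bounded by $2e^{R^2/2}$ and is Lipschitz in $u$ with the same constant. For $|u|\ge4R$, it is at most $2e^{-4R^2}$.

Apply Hoeffding's inequality on a net of the ball $|u|\le4R$ with mesh $2^{-\Theta(d)}$ and $2^{O(d^2)}$ points. For a suitable $B=2^{\Theta(d)}\ge e^d$, we obtain $\sup_u|\hat U-U|\le e^{-d}$ with probability at least $0.99$.

Put probability $\phi(g_j)/(2B\hat U(0))$ on each of $\pm g_j$. This centered distribution has $K=2B$ atoms, counting those of weight zero, and $e^{\Psi}=\hat U/\hat U(0)$. Let $\omega=(\pi,w)$ be its vector, with $w_k=\pi_kz_k$.

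*Step 4: the gap.* If the formula is unsatisfiable, (3.2) gives $\Psi\le5e^{-d}$. By Lemma 2.7, shrinking the atoms by a factor $1+O(e^{-d/3})$ makes the distribution feasible. Hence
$$\operatorname{dist}_1(\omega,\mathcal M)=O(de^{-d/3}).$$

If the formula is satisfiable, then $e^{\Psi(\bar u)}\ge1+\tau/(2d)$. Consider (2.5) for $\varphi=\exp$ and $u=\bar u$, taking $t_k=0$ for atoms of weight zero. It is violated by at least $\tau/(2d)$, and its coefficients are at most $(1+R)e^R=2^{o(d)}$. Hence
$$\operatorname{dist}_1(\omega,\mathcal M)\ge2^{-o(d)}.$$

Computing $\omega$ to $\operatorname{poly}(d)$ bits preserves this gap. By (3.1), a $(1/K)$-solution decides the formula. The instance is built in time $2^{O(d)}=2^{o(n)}$. An algorithm with the stated running time would solve it in time $2^{o(d\log d)}=2^{o(n)}$. ∎

**Corollary 3.2.** *Consider a mixture $\sum_{k=1}^K\alpha_ke^{-|u-z_k|^2/2}$ with rational centers and nonnegative rational weights, in any dimension. A point attaining at least $1-\varepsilon$ times its maximum can be found in randomized time $K^{O(\log\log(K/\varepsilon))}$ times a polynomial. Under the randomized ETH, the exponent cannot be $o(\log\log K)$ for $\varepsilon=1/K$.*

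*Proof.* Up to a constant factor, the mixture equals $e^\Psi$ for $\pi_k\propto\alpha_ke^{-|z_k|^2/2}$. Proposition 2.6 does not require centering, and it uses the weights only through the tilted distributions and differences of $\Psi$. It therefore gives the algorithm. In the preceding reduction, $\max\Psi$ is either at most $5e^{-d}$ or at least $2^{-o(d)}$. This gives the lower bound. ∎

### 3.2. Ambiguity sets with $p$th moment bounds

*Proof of Theorem 3.1, part 2.* Consider a graph with $n$ vertices, nonempty edge set $\mathcal E$, and maximum cut size $c^*$. For independent uniform signs $\beta_i$, put
$$R(u)=\mathbf E\Big(\sum_i\beta_iu_i\Big)^p,\qquad Q(u)=\sum_{ij\in\mathcal E}(u_i-u_j)^p.$$

We first quantify the classical fact that $R$ favors coordinates of equal magnitude. Let $|u|=1$. Choose $i,j$ maximizing $\Delta=|u_i^2-u_j^2|$, and put $S=u_i^2+u_j^2$. We have
$$\mathbf E(\beta_iu_i+\beta_ju_j)^{2a}=\sum_l\binom a{2l}S^{a-2l}(4u_i^2u_j^2)^l.$$
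Replacing both $u_i^2$ and $u_j^2$ by $S/2$ increases $4u_i^2u_j^2$ by $\Delta^2$.

Expand $R$ binomially in this pair and the remaining sum. No term decreases. The terms with $a=2$ and $a=p/2$ increase by at least $\Delta^2(1-S)^{p/2-2}$ and $\Delta^2S^{p/2-2}$, respectively. So $R$ increases by at least $2^{-p}\Delta^2$. By compactness, its maximum $\bar R$ on the sphere is attained at the vectors $\{\pm n^{-1/2}\}^n$, and
$$R(u)\le\bar R-2^{-p}\Delta^2.$$

The nearest such vector differs from $u$ by at most $\sqrt n\,\Delta$ in each coordinate. With $\gamma=(2/\sqrt n)^p$, this gives $Q(u)\le\gamma c^*+O_p(n^{5/2}\Delta)$. Take $\eta=n^{-p-6}$ and maximize the combined bound over $\Delta$. For large $n$,

$$\bar R+\eta\gamma c^*\le\max_{|u|=1}(R+\eta Q)(u)\le\bar R+\eta\gamma(c^*+\tfrac14). \tag{3.3}$$

There is an explicit $p$-wise independent distribution of $n$ signs with $O(n^{p/2})$ atoms [1]. Symmetrize it, and mix it with the uniform distribution on the vectors $\pm(e_i-e_j)$, $ij\in\mathcal E$, in the ratio $1:\eta|\mathcal E|$. The result is centered and has $K=O(n^{p/2})$ atoms. Its directional $p$th moments are $(R+\eta Q)/(1+\eta|\mathcal E|)$.

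The number $\bar R$ is computable in polynomial time and lies between $1$ and $(p-1)!!$. Given a target cut size $k$, (3.3) therefore lets us scale the atoms by a rational constant with the following effect. If $c^*<k$, then (2.3) holds. If $c^*\ge k$, then (2.3) is violated by $n^{-O_p(1)}$ at a unit vector.

In the first case, the associated vector $\omega$ lies in $\mathcal M$. In the second, the violated inequality (2.5) has polynomially bounded coefficients, so $\operatorname{dist}_1(\omega,\mathcal M)\ge n^{-O_p(1)}$. By (3.1), a $K^{-c_p}$-solution distinguishes the cases. Time $2^{o(K^{2/p})}=2^{o(n)}$ would contradict the hypothesis. ∎

## 4. Conclusions and future work

We have studied DRO with $K$ affine cost pieces under ellipsoidal tail bounds. A sub-Gaussian bound leaves only $O(\log K)$ significant principal components near a most violated constraint, and a $p$th moment bound leaves $O(K^{2/p})$. Under the randomized ETH, these dimensions govern the complexity at inverse-polynomial accuracy. In particular, sub-Gaussian DRO has a randomized polynomial-time approximation scheme and, under that hypothesis, no fully polynomial one.

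The results are theoretical. The constants in the exponents are large, and we report no numerical experiments. A practical version could use the sampled mean-shift step and local PCA inside the constraint generation method of [5]. It also remains to derandomize the sub-Gaussian algorithm, to treat nonellipsoidal bounds, and to close the factor $\log K$ in the exponent for $p$th moments. Our lower bounds do not address fixed accuracy.
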